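# Minimax Lipschitz Bandits under Every Delay Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret bounds for Lipschitz bandits with delayed feedback summarize the delays by their maximum, their sum, or one quantile. We show that these summaries can lose a polynomial factor, and we determine the minimax regret on $[0,1]^d$ for every individual delay sequence, up to logarithmic factors. The rate is $\sum_{t\le T}\rho_t$, where

$$\rho_t^{-(d+2)}=1+\sum_{s:\,s+\tau_s<t}\rho_s^{-(d-z)},$$

$\tau_s$ is the delay of round $s$, and $z$ is the zooming dimension. One algorithm attains this rate without knowing $z$ or the delays, and its guarantee extends to all compact doubling spaces. For i.i.d. delays, we obtain upper and lower bounds that agree up to logarithmic factors for every delay distribution. We also identify the optimal high-probability quantile bound up to constants.

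## 1 Introduction

In a Lipschitz bandit, an agent chooses arms from a metric space and learns from noisy rewards whose mean is a Lipschitz function of the arm (Kleinberg et al., 2019). With immediate feedback, the optimal regret over $T$ rounds is $\tilde\Theta(T^{\frac{z+1}{z+2}})$, where $z$ is the zooming dimension. In applications such as pricing and hyperparameter tuning, however, rewards may arrive late, out of order, or never.

Liu, Kang and Lee (2026), henceforth LKL, initiated the study of this problem. For i.i.d. delays with quantile function $Q$, their main theorem bounds the regret by a multiple of

$$\min_{p\in(0,1]}\Big\{\frac1p\,T^{\frac{z+1}{z+2}}\Big(c\log\frac T\delta\Big)^{\frac1{z+2}}+Q(p)\Big\},\tag{1}$$

where $c$ is the zooming constant and $\delta$ is the confidence parameter. Liu, Chen and Huang (2026), henceforth LCH, then treated delay sequences fixed in advance. Their bound adds $\sqrt{D\log D}$ to the delay-free rate, where $D$ is the total delay.

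Neither bound gives the cost of a particular delay pattern. Suppose that $z=1$ and the delays are uniform on $\{0,\dots,T-1\}$. Then (1) is $\tilde O(T^{5/6})$ and the bound of LCH is vacuous. We show that the optimal regret is $\tilde\Theta(T^{2/3})$, the same as without delay.

Our contributions are as follows.

- **Arbitrary delays.** We give an algorithm, Pooled Pruning, whose regret in every round $t$ is $\tilde O(\rho_t)$ (Theorem 1). In particular, it replaces $\sqrt{D\log D}$ by the largest number of outstanding rewards, which is at most $\sqrt{2D}$.
- **Stochastic delays.** We prove a bound in terms of the whole delay distribution (Theorem 4). It implies (1) with $p^{-1/(z+2)}$ in place of $1/p$, and it can be polynomially smaller than that improved bound.
- **Lower bounds.** We match these results, up to logarithmic factors, for every delay sequence and every delay distribution (Theorems 6 and 7). As consequences, two sequences with identical arrival times can have polynomially different minimax regret, and we obtain the optimal exponent for any fixed number of prescheduled batches.

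## 2 Related work

**Lipschitz Bandits.** The zooming dimension, and lower bounds built from randomly nested bumps, come from Kleinberg et al. (2019). Potfer and Perchet (2026) give finer instance-dependent bounds without delay. Feng et al. (2022) developed elimination with batched feedback, including steps that cross several scales at once. Feng (2026) chooses such steps without knowing $z$. Our pruning test is of the kind used in these two papers and by LKL.

Wang et al. (2018) showed that passive and adaptive sampling have different rates in noisy optimization under level-set conditions. In our notation these rates are $n^{-1/(d+2)}$ and $n^{-1/(z+2)}$ for $n$ samples, and they are the two extremes of our recursion. Hierarchical hard instances for limited adaptivity appear, for finitely many arms, in Agarwal et al. (2017).

**Bandits with Delayed Feedback.** For finitely many arms, Joulani et al. (2013) bounded the cost of delay through the number of outstanding rewards. Lancewicki et al. (2021) introduced quantile bounds. Masoudian et al. (2022) treat stochastic and adversarial rewards together and prove a refined lower bound for the adversarial case. Schlisselberg et al. (2026) study stochastic linear bandits with delay. The closest works to ours are LKL and LCH. The latter also covers adversarial rewards, which we do not consider.

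## 3 Problem Settings and Preliminaries

Let $(\mathcal A,\mathcal D)$ be a compact doubling metric space of diameter at most $1$, with closed balls $B(x,r)$. Fix a probability measure $\nu$ and constants $\kappa\ge1$, $d\ge0$ such that

$$\nu(B(x,R))\le\kappa\,(R/r)^d\,\nu(B(x,r))\qquad\text{for all }x\in\mathcal A,\ 0<r\le R.\tag{2}$$

This does not restrict the space. Every compact doubling space carries a probability measure with $\nu(B(x,2r))\le\kappa\,\nu(B(x,r))$ for some $\kappa$ (Vol'berg and Konyagin, 1988), and iterating gives (2) with $d=\log_2\kappa$. On $([0,1]^d,\|\cdot\|_\infty)$, Lebesgue measure satisfies (2) with $\kappa=1$.

The mean reward $\mu:\mathcal A\to[0,1]$ is $1$-Lipschitz. Write $\mu^*=\max\mu$ and $\Delta(x)=\mu^*-\mu(x)$. For $c\ge1$, let $\mathcal F(c,z)$ be the class of such functions for which, for every $r\in(0,1]$, the set $\{\Delta\le r\}$ can be covered by at most $cr^{-z}$ balls of radius $r/16$. This is the zooming condition used by LKL, who write $d_z$ for $z$. We may assume $0\le z\le d$, since (2) remains true when $d$ increases.

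Each round $t=1,\dots,T$ has three steps.

1. A delay $\tau_t\in\{0,1,\dots\}\cup\{\infty\}$ is set and hidden from the agent. It may be random and may depend on all earlier rounds.
2. The agent draws an arm $x_t$ using fresh randomness.
3. A reward $y_t=\mu(x_t)+\epsilon_t$ is generated, where $\mathbb E[e^{\lambda\epsilon_t}\mid\text{everything so far}]\le e^{\lambda^2/2}$ for all real $\lambda$.

The pair $(x_t,y_t)$ is delivered, without a time stamp, at the end of round $t+\tau_t$. The rewards available in round $t$ are therefore indexed by

$$O_t=\{s:\ s+\tau_s<t\}.$$

The regret is $R(T)=\sum_{t\le T}\Delta(x_t)$. This protocol includes fixed delay sequences. It also includes *i.i.d. delays*, which we always take to be independent of the noise and of the agent's randomness.

Throughout, $T\ge3$, $\delta\in(0,1/2]$ and $r_k=2^{-k}$. The symbol $\lesssim$ hides constants that depend only on $\kappa$ and $d$. The symbols $\tilde O$ and $\tilde\Theta$ also hide $c$ and logarithmic factors.

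For $a>0$, define the **resolution** $\rho_t(a)\in(0,1]$ of a delay sequence recursively by

$$\rho_t(a)^{-(d+2)}=1+\frac1a\sum_{s\in O_t}\rho_s(a)^{-(d-z)},\qquad\text{and put }\rho_t=\rho_t(1).\tag{3}$$

To motivate (3), suppose the agent has accuracy $\rho_s$ in round $s$. It can then confine its samples to a region of volume about $\rho_s^{d-z}$. Such a sample hits a given ball of radius $r$ in that region with probability about $r^d\rho_s^{-(d-z)}$, and accuracy $r$ requires about $r^{-2}$ hits per ball. The value of a reward thus depends on what the agent knew when it pulled the arm.

## 4 Arbitrary Delays: Pooled Pruning Algorithm

The phased algorithm of LKL advances one scale at a time and resets its estimates in each phase. Our algorithm keeps all scales open, so that a late reward remains useful.

Let $M=\lceil\log_2T\rceil$. For $0\le k\le M$, fix a maximal set $X_k\subseteq\mathcal A$ whose points are more than $r_k$ apart. Every arm is within $r_k$ of $X_k$, and $X_0$ is a single point. Put

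$$L=\log\Big(\frac{3T}{\delta}\sum_{k=1}^M|X_k|\Big).$$

**Pooling across Scales:** For $x\in X_k$, let $v_t(x,k)$ be the number of pairs received before round $t$ whose arm lies in $B(x,r_k)$. Let $\hat\mu_t(x,k)$ be their average reward. Each pair is counted at every level $k$, whenever it was requested.

**Pruning and Random Sampling:** The algorithm keeps a current level $m$, survivors $S\subseteq X_m$, and candidates $C_k\subseteq X_k$ for $k>m$. A level $k\in\{m+1,\dots,M\}$ is *ready* if $C_k\ne\emptyset$ and $v_t(x,k)\ge2L/r_k^2$ for all $x\in C_k$. Arms are drawn at random near the survivors, so a single draw serves all finer levels.

> **Algorithm 1: Pooled Pruning**
>
> **Input:** $(\mathcal A,\mathcal D,\nu)$, $T$, $\delta$.
>
> **Initialization:** $m=0$, $S=X_0$, and $C_k=X_k$ for $1\le k\le M$.
>
> For $t=1,\dots,T$:
>
> 1. While some level is ready:
>    - Set $m$ to the largest ready level.
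>    - Set $S=\{x\in C_m:\hat\mu_t(x,m)\ge\max_{x'\in C_m}\hat\mu_t(x',m)-5r_m\}$.
>    - For every $k>m$, delete from $C_k$ all points farther than $2r_m$ from $S$.
> 2. Draw $w$ uniformly from $S$. Draw $x_t$ from $\nu$ conditioned on $B(w,3r_m)$, and play it.

**Theorem 1 (Regret Bound for Arbitrary Delays).** *Let $\mu\in\mathcal F(c,z)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\le T$,*

$$\Delta(x_t)\lesssim\rho_t\Big(c\log\frac T\delta\Big)\le\Big(c\log\frac T\delta\Big)^{\frac1{z+2}}\rho_t ,$$

*where the resolution is that of the realized delays. In particular, $R(T)=\tilde O\big(\sum_{t\le T}\rho_t\big)$.*

Define the backlog $\sigma=\max_{t\le T}(t-1-|O_t|)$ and the total delay $D=\sum_{s\le T}\min\{\tau_s,T-s\}$.

**Corollary 2.** *On the event of Theorem 1,*

$$R(T)\lesssim T^{\frac{z+1}{z+2}}\Big(c\log\frac T\delta\Big)^{\frac1{z+2}}+\sigma,\qquad\text{and}\qquad\sigma\le\min\Big\{\max_s\tau_s,\ \sqrt{2D}\Big\}.$$

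**Remark 3.** Corollary 2 improves the stochastic-reward bound of LCH. For example, suppose that $T^{2/3}$ rewards are lost and all others are immediate. Then $\sigma\le T^{2/3}$, whereas $\sqrt D$ can be of order $T^{5/6}$.

Theorem 1 is proved in Appendix A and Corollary 2 in Appendix B.

## 5 Stochastic Delays: Regret in Terms of the Whole Distribution

For i.i.d. delays distributed as $\tau$, the ambient dimension drops out of the rate. Define

$$N(t)=\mathbb E|O_t|=\sum_{i=0}^{t-2}\Pr(\tau\le i),\qquad\phi_t(a)=\min\Big\{1,\Big(\frac a{N(t)}\Big)^{\frac1{z+2}}\Big\},$$

with the convention $a/0=\infty$. Let $Q(p)=\inf\{i:\Pr(\tau\le i)\ge p\}$.

**Theorem 4 (Regret Bound for Stochastic Delays).** *Let $\mu\in\mathcal F(c,z)$, and let the delays be i.i.d. with any distribution. With probability at least $1-2\delta$, Algorithm 1 satisfies*

$$R(T)\lesssim\sum_{t=1}^T\phi_t\Big(c\log\frac T\delta\Big),\tag{4}$$

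*and consequently*

$$R(T)\lesssim\inf_{p\in(0,1]}\Big\{T^{\frac{z+1}{z+2}}\Big(\frac cp\log\frac T\delta\Big)^{\frac1{z+2}}+Q(p)\Big\}.\tag{5}$$

The proof is in Appendix B.

**Remark 5.** The exponent of $p$ in (5) can also be obtained by rebalancing the last step of the analysis in LKL. The larger gain lies in (4). For delays uniform on $\{0,\dots,T-1\}$, the exponents of $T$ in (1), (5) and (4) are, respectively,

$$\frac{2z+3}{2z+4}\ >\ \frac{z+2}{z+3}\ >\ \frac{z+1}{z+2}.$$

## 6 Lower Bound

In this section and the next, $\mathcal A=([0,1]^d,\|\cdot\|_\infty)$ with $d\ge1$, the noise is i.i.d. standard Gaussian, $z\in[0,d]$, and $c\ge c_0:=2560^d$. Some exponential dependence of $c$ on $d$ is unavoidable, since $\mathcal F(c,z)$ is empty for $c<8^d$. The lower bounds hold even if the agent knows $c$, $z$ and all delays in advance, and sees time stamps.

**Theorem 6 (Every Delay Sequence).** *Fix any delay sequence, any algorithm and any $t\le T$. Then*

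$$\sup_{\mu\in\mathcal F(c,z)}\mathbb E\,\Delta(x_t)\gtrsim\frac{\rho_t}{(\log T)^{\frac1{z+2}}},\qquad\sup_{\mu\in\mathcal F(c,z)}\mathbb E\,R(T)\gtrsim\frac{t\rho_t}{(\log T)^{\frac1{z+2}}}.$$

Every nonnegative sequence satisfies $\sum_{t\le T}b_t\le(1+\log T)\max_{t\le T}tb_t$. Combining Theorem 6 with Theorem 1 for $\delta=1/T$ therefore gives, for every delay sequence,

$$(\log T)^{-\frac{z+3}{z+2}}\sum_{t\le T}\rho_t\ \lesssim\ \inf_{\text{alg}}\ \sup_{\mu\in\mathcal F(c,z)}\mathbb E\,R(T)\ \lesssim\ (c\log T)^{\frac1{z+2}}\sum_{t\le T}\rho_t.\tag{6}$$

The proof hides the best arm in one leaf of a random tree of cubes. An agent can quickly find *some* leaf by following a single branch, so we cannot argue that it stays away from the deep levels of the tree. We instead control what it learns along the branch that contains the best arm.

**Theorem 7 (Every Delay Distribution).** *Fix any distribution of i.i.d. delays, any algorithm and $\delta<1/64$. For some $\mu\in\mathcal F(c,z)$, with probability greater than $\delta$,*

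$$R(T)\ge\frac1{48}\max_{t\le T}\ t\,\phi_t\Big(\log\frac1\delta\Big).$$

Thus (4) is optimal up to logarithmic factors for each distribution separately. For the quantile bound, even the logarithm is optimal.

**Corollary 8.** *Let $\delta<\min\{1/T,1/64\}$, let $p\in(0,1]$, and let $q\ge0$ be an integer. Consider the smallest regret that can be guaranteed with probability $1-\delta$, uniformly over $\mathcal F(c,z)$ and over delay distributions with $Q(p)\le q$. Up to factors depending only on $c$ and $d$, it equals*

$$\min\Big\{T,\ q+T^{\frac{z+1}{z+2}}\Big(\frac{\log(1/\delta)}p\Big)^{\frac1{z+2}}\Big\}.$$

LKL state a lower bound whose leading term is proportional to $1/p$. By (5), that dependence cannot hold uniformly in $p$. For $z=1$, $p=T^{-1/4}$ and $Q(p)=0$, it would give $T^{11/12}$ up to logarithms, while (5) gives $\tilde O(T^{3/4})$. Their reduction simulates about $pT$ delay-free rounds, and evaluating the delay-free lower bound at that horizon yields the exponent in Corollary 8.

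The results of this section are proved in Appendix C.

## 7 Examples

**Three Delay Distributions:** The table compares the bounds for $z=1$, ignoring logarithms and capping at $T$. The last column is optimal by Theorem 7.

| Delay distribution | LKL | LCH | Theorem 4 |
|---|---|---|---|
| Uniform on $\{0,\dots,T-1\}$ | $T^{5/6}$ | $T$ | $T^{2/3}$ |
| $0$ with probability $T^{-1/2}$, otherwise $\infty$ | $T$ | $T$ | $T^{5/6}$ |
| $0$ with probability $T^{-1/2}$, otherwise $\lceil T^{7/8}\rceil$ | $T^{7/8}$ | $T^{15/16}$ | $T^{3/4}$ |

**Identical Arrival Times:** Let $n=\lfloor\sqrt T\rfloor$. In the first sequence, rounds $n+1,\dots,2n$ have delay $0$. In the second, rounds $1,\dots,n$ have delay $n$. All other rewards are lost. The two sequences have the same $|O_t|$ for every $t$, and hence the same $\sigma$ and $D$. Their minimax regrets are nevertheless

$$\tilde\Theta\big(T^{1-\frac1{2(z+2)}}\big)\qquad\text{and}\qquad\tilde\Theta\big(T^{1-\frac1{2(d+2)}}\big).$$

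For $z<d$, no bound that depends only on arrival times can therefore be tight for every sequence.

**Batched Feedback:** Revealing rewards at the ends of prescheduled batches is a special case of delay.

**Corollary 9.** *Fix $J\ge1$ and let $\eta=\frac{d+1-z}{d+2}$. With $J$ batches whose boundaries are chosen optimally in advance, the minimax expected regret over $\mathcal F(c,z)$ is*

$$\tilde\Theta\Big(T^{\frac{z+1}{z+2-\eta^{J-1}}}\Big).$$

The ratio $\eta$ already appears in the algorithm of Feng et al. (2022). Their lower bound, which also allows adaptive boundaries, has $1/(z+2)$ in place of $\eta$. It is polynomially smaller whenever $z<d$ and $J\ge2$. For $d=1$, $z=0$ and $J=2$, it is $T^{2/3}$, whereas Corollary 9 gives $T^{3/4}$.

The calculations for this section are in Appendix D.

## 8 Conclusion

The recursion (3) describes the minimax regret of Lipschitz bandits under any delay sequence, and Pooled Pruning attains it without prior knowledge of the delays or the zooming dimension. For i.i.d. delays, the expected number of received rewards determines the rate. For general sequences, the rate also depends on when those rewards were requested, and through this on the ambient dimension.

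**Limitation:** A logarithmic gap remains in (6). Our lower bounds are proved on the cube and do not track $c$. Our constants and the running time of Algorithm 1 are exponential in $d$. Delays that depend on the current arm or reward are outside our model.

## Appendix A. Analysis of Pooled Pruning

*Proof sketch.* At level $m$, the algorithm plays $O(r_m)$-optimal arms and has $O(cr_m^{-z})$ survivors. This gives a lower bound on the probability of hitting any finer candidate. After the while loop, level $m+1$ is not ready, so some candidate has few observations. Comparing these two facts gives (3) as an inequality.

### A.1 Some Useful Lemmas

Put $\theta=\frac{d-z}{d+2}\in[0,1)$ and $u_t(a)=\rho_t(a)^{-(d+2)}$. Then (3) reads $u_t(a)=1+a^{-1}\sum_{s\in O_t}u_s(a)^\theta$.

**Lemma 10.** *For every delay sequence:*

1. *$\rho_1(a)=1$, and $\rho_t(a)$ is nonincreasing in $t$.*
2. *If positive numbers $w_t$ satisfy $w_t\ge1+a^{-1}\sum_{s\in O_t}w_s^\theta$ for all $t\le T$, then $w_t\ge u_t(a)$ for all $t\le T$.*
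3. *If $a\le a'$, then $\rho_t(a)\le\rho_t(a')\le(a'/a)^{1/(z+2)}\rho_t(a)$.*
4. *$\rho_t(a)\ge(1+|O_t|/a)^{-1/(z+2)}$.*

*Proof.* Part 1 holds because $O_1=\emptyset$ and $O_t\subseteq O_{t+1}$. Part 2 follows by induction on $t$.

For part 3, the sequence $u_t(a)$ satisfies the hypothesis of part 2 with parameter $a'$. The sequence $\lambda u_t(a')$, where $\lambda^{1-\theta}=a'/a$, satisfies it with parameter $a$. Hence $u_t(a')\le u_t(a)\le\lambda u_t(a')$. Now use $(1-\theta)(d+2)=z+2$.

For part 4, monotonicity gives $u_t\le1+|O_t|u_t^\theta/a\le u_t^\theta(1+|O_t|/a)$. ∎

**Lemma 11.** *For $R\ge r$, a ball of radius $R$ contains at most $\kappa(5R/r)^d$ points that are pairwise more than $r$ apart.*

*Proof.* The balls of radius $r/2$ around these points are disjoint. Let $w$ be the center of the one with least measure. All of them lie in $B(w,5R/2)$, so (2) gives the claim. ∎

In particular, $|X_k|\le\kappa5^d2^{kd}$, and so $1\le L\lesssim\log(T/\delta)$.

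**Lemma 12.** *Let $Z_1,\dots,Z_n\in\{0,1\}$ be adapted to a filtration, and let $\pi_s$ be the conditional mean of $Z_s$ given the past. Then $\Pr\big(\sum_s Z_s\le\frac12\sum_s\pi_s-\lambda\big)\le e^{-\lambda}$.*

*Proof.* The conditional mean of $e^{-Z_s}$ is $1-(1-1/e)\pi_s\le e^{-\pi_s/2}$. Hence $\mathbb E\exp\sum_s(\pi_s/2-Z_s)\le1$, and Markov's inequality applies. ∎

Let $\mathcal H_s$ be the σ-field generated by $\tau_s$ and all earlier rounds, observed or not. Put $\pi_s(x,k)=\Pr(x_s\in B(x,r_k)\mid\mathcal H_s)$.

**Lemma 13.** *With probability at least $1-\delta$, the following hold for all $t\le T$, $1\le k\le M$ and $x\in X_k$:*

$$v_t(x,k)\ge\frac12\sum_{s\in O_t}\pi_s(x,k)-L,\tag{7}$$

$$v_t(x,k)\ge2L/r_k^2\quad\Longrightarrow\quad|\hat\mu_t(x,k)-\mu(x)|\le2r_k.\tag{8}$$

*Proof.* Fix $t,k,x$. For $s<t$, let $Z_s=\mathbb I\{s+\tau_s<t,\ x_s\in B(x,r_k)\}$, so that $v:=v_t(x,k)=\sum_sZ_s$. The event $\{s+\tau_s<t\}$ belongs to $\mathcal H_s$. By Lemma 12, (7) fails with probability at most $e^{-L}$.

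Each $Z_s$ is determined before $\epsilon_s$ is drawn. Therefore

$$\mathbb E\exp\Big(\pm r_k\sum_sZ_s\epsilon_s-r_k^2v/2\Big)\le1.$$

Except with probability $2e^{-L}$, we get $|\sum_sZ_s\epsilon_s|\le r_kv/2+L/r_k$. This is at most $r_kv$ when $v\ge2L/r_k^2$. The Lipschitz condition adds a bias of at most $r_k$, which proves (8). A union bound over $t,k,x$ finishes the proof. ∎

We call the event of Lemma 13 the clean event, and assume it for the rest of this appendix.

**Lemma 14.** *Throughout the run, $C_k\neq\emptyset$ for all $m<k\le M$, and $|S|\le\kappa5^dc\,r_m^{-z}$. Every arm played at level $m$ has gap at most $13r_m$.*

*Proof.* Fix an optimal arm $x^*$, and choose $x_k^*\in X_k$ within $r_k$ of it. We show by induction over pruning steps that $x_k^*\in C_k$ for all $k>m$, and that $\Delta(w)\le10r_m$ for all $w\in S$. Both statements hold initially.

Suppose the algorithm moves to a new level $m$. By (8),

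$$\hat\mu_t(x_m^*,m)\ge\mu^*-3r_m,\qquad\max_{x\in C_m}\hat\mu_t(x,m)\le\mu^*+2r_m.$$

Hence $x_m^*\in S$. For $k>m$ we have $\mathcal D(x_k^*,x_m^*)\le2r_m$, so $x_k^*$ is not deleted. Every $w\in S$ satisfies

$$\mu(w)\ge\hat\mu_t(w,m)-2r_m\ge\hat\mu_t(x_m^*,m)-7r_m\ge\mu^*-10r_m.$$

This completes the induction. Played arms lie within $3r_m$ of $S$, so their gaps are at most $13r_m$.

Finally, apply the zooming condition with $r=\min\{1,10r_m\}$. It covers $S$ by at most $cr_m^{-z}$ balls of radius at most $r_m$. By Lemma 11, each contains at most $\kappa5^d$ points of $X_m$. ∎

Let $m_s$ be the level at which $x_s$ is drawn, and put $\Gamma=\kappa^225^d$.

**Lemma 15.** *If $k>m_s$ and $x\in C_k$ when $x_s$ is drawn, then $\pi_s(x,k)\ge r_k^d\,r_{m_s}^{z-d}/(\Gamma c)$.*

*Proof.* Write $m=m_s$. Some $w\in S$ is within $2r_m$ of $x$. This follows from the deletion rule if $m\ge1$, and from the diameter bound if $m=0$. Thus $B(x,r_k)\subseteq B(w,3r_m)\subseteq B(x,5r_m)$. By (2),

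$$\pi_s(x,k)\ge\frac1{|S|}\cdot\frac{\nu(B(x,r_k))}{\nu(B(x,5r_m))}\ge\frac1{\kappa|S|}\Big(\frac{r_k}{5r_m}\Big)^d.$$

Now apply Lemma 14. ∎

### A.2 Proof of Theorem 1

Level $M$ is never ready, because $2L/r_M^2>T$. Fix $t$ and let $k=m_t+1\le M$. When $x_t$ is drawn, level $k$ is not ready and $C_k$ is nonempty. So some $x\in C_k$ has $v_t(x,k)<2L/r_k^2$.

Levels only increase and candidate sets only shrink. Lemma 15 therefore applies to this pair $(x,k)$ in every round $s<t$. By (7),

$$\frac{r_k^d}{2\Gamma c}\sum_{s\in O_t}r_{m_s}^{z-d}\le v_t(x,k)+L\le\frac{3L}{r_k^2}.$$

Set $a=48\cdot2^d\,\Gamma cL$. Since $r_k=r_{m_t}/2$, the last inequality becomes

$$\sum_{s\in O_t}r_{m_s}^{z-d}\le\frac a2\,r_{m_t}^{-(d+2)}.$$

Put $w_t=2r_{m_t}^{-(d+2)}$. Then $w_s^\theta\le2r_{m_s}^{z-d}$, and so

$$1+\frac1a\sum_{s\in O_t}w_s^\theta\le1+r_{m_t}^{-(d+2)}\le w_t.$$

Lemma 10(2) gives $r_{m_t}\le\sqrt2\,\rho_t(a)$. Hence $\Delta(x_t)\le19\rho_t(a)$ by Lemma 14. Since $a\lesssim c\log(T/\delta)$, Lemma 10(3) yields both inequalities of the theorem. ∎

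## Appendix B. Analysis of Backlog and Stochastic Delays

*Proof sketch.* Once the resolution is $r$, it halves after $O(ar^{-(z+2)})$ rewards from subsequent rounds have arrived. It therefore suffices to count the rewards that are both requested and received within a window.

### B.1 A Useful Lemma

Let $W(t,\ell)=|\{s\in O_{t+\ell}:s\ge t\}|$.

**Lemma 16.** *Suppose that $W(t,\ell)\ge g(\ell)\ge0$ whenever $t\ge1$, $\ell\ge0$ and $t+\ell\le T$. Then*

$$\sum_{t\le T}\rho_t(a)\lesssim\sum_{\ell=0}^{T-1}\min\big\{1,(a/g(\ell))^{\frac1{z+2}}\big\}.$$

*Proof.* Each set $E_j=\{t\le T:r_{j+1}<\rho_t(a)\le r_j\}$ is an interval. If $t$ is its first element and $t+\ell\in E_j$, then (3) gives

$$r_{j+1}^{-(d+2)}>\rho_{t+\ell}(a)^{-(d+2)}\ge g(\ell)\,r_j^{z-d}/a.$$

Thus $g(\ell)r_j^{z+2}\le2^{d+2}a$ for all $0\le\ell<|E_j|$. It follows that

$$\sum_{t\le T}\rho_t(a)\le\sum_{j\ge0}r_j|E_j|\le\sum_{\ell=0}^{T-1}\sum_{j\ge0}r_j\,\mathbb I\{g(\ell)r_j^{z+2}\le2^{d+2}a\}.$$

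The inner geometric sum is at most $2\min\{1,(2^{d+2}a/g(\ell))^{1/(z+2)}\}$. ∎

Below, $a=c\log(T/\delta)\ge1$. We also use the estimate

$$\sum_{\ell=0}^{T-1}\min\Big\{1,\Big(\frac a{p(\ell-q)_+}\Big)^{\frac1{z+2}}\Big\}\le q+1+2T^{\frac{z+1}{z+2}}\Big(\frac ap\Big)^{\frac1{z+2}}.\tag{9}$$

It follows by bounding the first $q+1$ terms by $1$ and comparing the rest with an integral.

### B.2 Proof of Corollary 2

At most $\sigma$ rewards are outstanding in round $t+\ell$, so $W(t,\ell)\ge(\ell-\sigma)_+$. The regret bound follows from Theorem 1, Lemma 16 and (9) with $p=1$ and $q=\sigma$.

Choose a round $t\le T$ with $\sigma$ outstanding rewards. Each outstanding round $s$ has $\min\{\tau_s,T-s\}\ge t-s$, and the numbers $t-s$ are distinct positive integers. Hence $\max_s\tau_s\ge\sigma$ and $D\ge\sigma(\sigma+1)/2$. ∎

### B.3 Proof of Theorem 4

The variable $W(t,\ell)$ is a sum of independent indicators, and its mean is $N(\ell+1)$. By Lemma 12 and a union bound, with probability at least $1-\delta$ all windows satisfy

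$$W(t,\ell)\ge\tfrac12N(\ell+1)-\log(T^2/\delta)\ge\tfrac12N(\ell+1)-2a.$$

On this event, Lemma 16 applies with $g(\ell)=\frac14N(\ell+1)\,\mathbb I\{N(\ell+1)\ge8a\}$. Its $\ell$-th summand is at most $\sqrt8\,\phi_{\ell+1}(a)$. Together with Theorem 1, this proves (4).

Finally, $N(\ell+1)\ge p(\ell-Q(p))_+$, so (9) gives (5). ∎

## Appendix C. Analysis of Lower Bound

*Proof sketch.* We build a reward function from a random tree and place a small peak in a random leaf. For each cube on the branch to that leaf, we consider the alternative in which the subtree below the cube is regrown. Under this alternative, the agent has no information on how the branch continues. While the likelihood ratio stays bounded, the agent therefore rarely samples near deeper cubes of the branch. This in turn bounds the likelihood ratios at deeper levels.

### C.1 The Random Instance

Fix a depth $n\ge2$. For $0\le j\le n$, put

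$$e_j=\min\{j,\lceil jz/d\rceil+2\},\qquad K_j=2^{de_j}.$$

Then $e_0=0$, $e_{j+1}-e_j\in\{0,1\}$, and

$$r_j^{-z}\le K_j\le8^dr_j^{-z},\qquad K_n\ge4.\tag{10}$$

A level-$j$ cube is a closed dyadic cube of side $r_j$. Start from $\mathcal T_0=\{\mathcal A\}$ and construct $\mathcal T_{j+1}$ as follows.

- If $e_{j+1}>e_j$, every cube in $\mathcal T_j$ keeps all of its $2^d$ children.
- Otherwise, every cube in $\mathcal T_j$ independently keeps one uniformly random child.

Thus $|\mathcal T_j|=K_j$. Choose a branch $\mathcal A=U_0\supset U_1\supset\dots\supset U_n$ by moving to a uniformly random kept child at each step. Given the tree $\mathcal T$, the cube $U_j$ is uniform on $\mathcal T_j$.

Let $x^\circ$ be the center of $U_n$, and let $\operatorname{dist}(x,\mathcal T_j)$ be the distance from $x$ to the union of the cubes in $\mathcal T_j$. Define

$$f_j(x)=\min\big\{r_j,\ (2r_j-\operatorname{dist}(x,\mathcal T_j))_+\big\},\qquad f_{\mathcal T}=\frac14\sum_{j=1}^nf_j,$$

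$$\mu(x)=f_{\mathcal T}(x)+\frac12\Big(\frac{r_n}2-\|x-x^\circ\|_\infty\Big)_+.$$

The distribution of $\mu$ has finite support and does not depend on the delays. Every summand is maximal at $x^\circ$, so

$$\Delta(x)=\frac14\sum_{j=1}^n(r_j-f_j(x))+\frac12\min\Big\{\frac{r_n}2,\|x-x^\circ\|_\infty\Big\}.\tag{11}$$

In particular, $\Delta\ge r_n/4$ outside the open cube $U_n^\circ=\{x:\|x-x^\circ\|_\infty<r_n/2\}$.

### C.2 Some Useful Lemmas

**Lemma 17.** *Every realization of $\mu$ belongs to $\mathcal F(c_0,z)$.*

*Proof.* Clearly $0\le\mu\le1$. Each $f_j$ is $1$-Lipschitz and is locally constant outside the closed shell $\{r_j\le\operatorname{dist}(\cdot,\mathcal T_j)\le2r_j\}$. If $x$ lies in shell $k$ and $j\le k-2$, then

$$\operatorname{dist}(x,\mathcal T_j)\le\operatorname{dist}(x,\mathcal T_k)\le2r_k<r_j.$$

So each point lies in at most two shells. Hence $f_{\mathcal T}$ is $\frac12$-Lipschitz locally, and also globally because $\mathcal A$ is convex. Therefore $\mu$ is $1$-Lipschitz.

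Let $r\in(0,1]$. If $r<r_n/4$, then (11) gives $\{\Delta\le r\}\subseteq B(x^\circ,2r)$. This set is covered by $32^d$ balls of radius $r/16$.

Otherwise, let $j\ge0$ be the smallest index with $r_{j+1}\le4r$. Then $j<n$ and $r\le r_j\le8r$. Every $x$ with $\Delta(x)\le r$ satisfies $\operatorname{dist}(x,\mathcal T_j)<2r_j$. This is trivial for $j=0$, while for $j\ge1$ we have $r<r_j/4$, so (11) forces $f_j(x)>0$.

Thus $\{\Delta\le r\}$ lies in $K_j\le8^dr^{-z}$ boxes with sides at most $5r_j\le40r$. Each box is covered by $320^d$ balls of radius $r/16$. ∎

For $0\le j<n$, obtain $\mathcal T^{(j)}$ from $\mathcal T$ by regrowing the subtree strictly below $U_j$ with independent randomness. The branch $U_0,\dots,U_n$ is left unchanged. Put

$$g_j=f_{\mathcal T^{(j)}}\ \ (j<n),\qquad g_n=\mu,\qquad h_j=f_{\mathcal T}-g_j\ \ (j\le n).$$

For a level-$j$ cube $U$, write $\tilde U=\{x:\operatorname{dist}(x,U)<r_j\}$. Any point lies in $\tilde U$ for at most $3^d$ cubes $U$ of a given level. We claim that

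$$|h_j|\le\tfrac14r_j\,\mathbb I_{\tilde U_j}\quad(0\le j\le n),\qquad|h_n|\le\tfrac14r_n\,\mathbb I_{U_n^\circ}.\tag{12}$$

For $j=n$ this is immediate. For $j<n$, regrowing changes only the terms $f_i$ with $i>j$, and only through cubes inside $U_j$. Such cubes have no effect at distance $r_j\ge2r_i$ or more from $U_j$. The total change is at most $\frac14\sum_{i>j}r_i\le r_j/4$.

Now fix a delay sequence and an algorithm. Let $\omega$ collect the trees, the branch and the agent's random seed. Let $\mathbb P$ be the joint law of $\omega$ and the rewards when the mean reward is $f_{\mathcal T}$. Let $\mathbb P_j$ be the joint law when it is $g_j$. The law of $\omega$ is the same in all cases, and $\mathbb P_n$ describes play against the random instance $\mu$.

**Lemma 18.** *For every round $s$, we have $\mathbb P(x_s\in U_n^\circ)\le1/K_n$. Moreover, for $0\le j<n$ and $j\le k\le n$,*

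$$\mathbb P_j(x_s\in\tilde U_k)\le3^d\,r_k^d\,r_j^{z-d}.$$

*Proof.* Under $\mathbb P$, the arm $x_s$ is a function of $\mathcal T$, the seed and the noise. Given these, $U_n$ is uniform over $K_n$ cubes with disjoint interiors. This proves the first claim.

For the second, condition on $\mathcal T_0,\dots,\mathcal T_j$ and $U_j$. The subtrees of $\mathcal T^{(j)}$ below level $j$ are independent and have their original law, whichever cube $U_j$ is. Hence $U_j$ is uniform on $\mathcal T_j$ given $\mathcal T^{(j)}$.

Given $U_j$ and $\mathcal T^{(j)}$, the discarded subtree and the branch within it still have their original law. At each step the branch moves to a uniformly random one of the $2^d$ children. Indeed, either it chooses among all children, or the only kept child is itself uniform.

So, given $\mathcal T^{(j)}$, the cube $U_k$ is uniform over $K_j(r_j/r_k)^d$ level-$k$ cubes. Under $\mathbb P_j$, the arm $x_s$ is a function of $\mathcal T^{(j)}$ and the independent seed and noise. The probability is thus at most $3^d(r_k/r_j)^d/K_j$, and (10) completes the proof. ∎

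We next record the likelihood ratios, ordering the rewards by arrival. Let $\mathcal G_s=\sigma(\omega,(y_i)_{i\in O_s})$. The arms $x_1,\dots,x_s$ are $\mathcal G_s$-measurable. Under each law, an induction on $s$ shows that $\mathcal G_s$ is generated by $\omega$ and the noise variables indexed by $O_s$. Hence, given $\mathcal G_s$, the rewards indexed by $O_{s+1}\setminus O_s$ are independent unit-variance Gaussians with $\mathcal G_s$-measurable means.

Write $\epsilon_i=y_i-f_{\mathcal T}(x_i)$. Multiplying the Gaussian density ratios gives

$$\Lambda_j(s):=\log\frac{d\mathbb P}{d\mathbb P_j}\Big|_{\mathcal G_s}=\sum_{i\in O_s}\Big(h_j(x_i)\epsilon_i+\tfrac12h_j(x_i)^2\Big).$$

Consequently,

$$\mathbb P\big(A\cap\{\Lambda_j(s)\le\lambda\}\big)\le e^\lambda\,\mathbb P_j(A)\qquad\text{for all }A\in\mathcal G_s.\tag{13}$$

**Lemma 19.** *Let each $b_i$ be bounded and $\mathcal G_i$-measurable, and put $V=\mathbb E_{\mathbb P}\sum_{i\in O_t}b_i^2$. For $\lambda\ge1$,*

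$$\mathbb P\Big(\max_{s\le t}\sum_{i\in O_s}\big(b_i\epsilon_i+\tfrac12b_i^2\big)>\lambda\Big)\le\frac{5V}\lambda.$$

*Proof.* Every $i\in O_{s+1}$ satisfies $i\le s$. So $\sum_{i\in O_s}b_i\epsilon_i$ is a $(\mathcal G_s)$-martingale under $\mathbb P$, with second moment $V$ at time $t$. By Doob's inequality, its maximum exceeds $\lambda/2$ with probability at most $4V/\lambda^2$. By Markov's inequality, $\sum_{i\in O_t}b_i^2>\lambda$ with probability at most $V/\lambda$. ∎

The next lemma is the main step.

**Lemma 20.** *Let $a_n=1/(80\cdot6^d(n+1))$. If $\rho_t(a_n)>r_n$, then $\mathbb E_{\mathbb P_n}\Delta(x_t)\ge r_n/22$.*

*Proof.* For $s\le t$, define $j(s)\in\{0,\dots,n-1\}$ by $r_{j(s)+1}<\rho_s(a_n)\le r_{j(s)}$. This index is deterministic and nondecreasing in $s$, and $j(1)=0$. For $0\le k\le n$, let $t_k$ be the last $s\le t$ with $j(s)\le k$. Then $t_n=t$ and $\rho_{t_k}(a_n)>r_k/2$.

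Define the $\mathcal G_s$-measurable indicator $I_s=\mathbb I\{\Lambda_{j(s)}(s)\le1\}$ and the truncated sums

$$\bar\Lambda_k(s)=\sum_{i\in O_s}I_i\Big(h_k(x_i)\epsilon_i+\tfrac12h_k(x_i)^2\Big).$$

*Step 1: the truncated sums stay small.* If $i\in O_{t_k}$, then $j(i)\le k$. By (12), (13) and Lemma 18,

$$\mathbb E_{\mathbb P}\big[I_i\,h_k(x_i)^2\big]\le\frac{e\,r_k^2}{16}\,\mathbb P_{j(i)}(x_i\in\tilde U_k)\le3^dr_k^{d+2}r_{j(i)}^{z-d}\le3^dr_k^{d+2}\rho_i(a_n)^{z-d}.$$

Summing over $i$ and using the recursion (3),

$$\mathbb E_{\mathbb P}\sum_{i\in O_{t_k}}I_i\,h_k(x_i)^2\le3^dr_k^{d+2}\,a_n\,\rho_{t_k}(a_n)^{-(d+2)}\le4\cdot6^da_n=\frac1{20(n+1)}.$$

Apply Lemma 19 with $b_i=I_ih_k(x_i)$ and $\lambda=1$, and take a union bound over $k$. With $\mathbb P$-probability at least $3/4$,

$$\bar\Lambda_k(s)\le1\qquad\text{for all }0\le k\le n\text{ and }s\le t_k.\tag{14}$$

*Step 2: the truncation has no effect.* Assume (14). We show by induction that $I_s=1$ for every $s\le t$. If $I_i=1$ for all $i<s$, then $\Lambda_{j(s)}(s)=\bar\Lambda_{j(s)}(s)$. This is at most $1$ because $s\le t_{j(s)}$, so $I_s=1$. It follows that $\Lambda_n(t)=\bar\Lambda_n(t)\le1$. Hence $\mathbb P(\Lambda_n(t)\le1)\ge3/4$.

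*Step 3: the agent misses the peak.* Lemma 18 and (10) give $\mathbb P(x_t\in U_n^\circ)\le1/4$. By (13),

$$\mathbb P_n(x_t\notin U_n^\circ)\ge e^{-1}\Big(\frac34-\frac14\Big)=\frac1{2e}.$$

On this event $\Delta(x_t)\ge r_n/4$, and $8e<22$. ∎

**Lemma 21.** *If $\lambda\ge1$ and $|O_t|\le\frac\lambda2r_n^{-(z+2)}$, then $\mathbb P_n\big(R(t)\ge tr_n/8\big)\ge e^{-\lambda}/4$.*

*Proof.* By (10), (12) and Lemma 18,

$$\mathbb E_{\mathbb P}\sum_{i\in O_t}h_n(x_i)^2\le\frac{|O_t|\,r_n^2}{16K_n}\le\frac\lambda{32}.$$

Lemma 19 then gives $\mathbb P(\Lambda_n(t)>\lambda)\le1/4$.

Let $A\in\mathcal G_t$ be the event that at most $t/2$ of the arms $x_1,\dots,x_t$ lie in $U_n^\circ$. Under $\mathbb P$, the expected number of such arms is at most $t/4$, so $\mathbb P(A)\ge1/2$. By (13), $\mathbb P_n(A)\ge e^{-\lambda}/4$. On $A$ we have $R(t)\ge(t/2)(r_n/4)$. ∎

### C.3 Proof of Theorem 6

Let $n\ge2$ be the smallest integer with $r_n<a_n^{1/(z+2)}\rho_t$. Lemma 10(4) gives $\rho_t\ge T^{-1/2}$, so $n\lesssim\log T$.

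If $n=2$, then $r_n\ge\rho_t/4$. Otherwise, minimality gives $r_n\ge\frac12a_{n-1}^{1/(z+2)}\rho_t$. In both cases

$$r_n\gtrsim\rho_t\,(\log T)^{-\frac1{z+2}}.$$

By parts 1 and 3 of Lemma 10, every $s\le t$ satisfies $\rho_s(a_n)\ge a_n^{1/(z+2)}\rho_t>r_n$. Lemma 20 therefore gives $\mathbb E_{\mathbb P_n}\Delta(x_s)\ge r_n/22$ for all $s\le t$, and so $\mathbb E_{\mathbb P_n}R(T)\ge tr_n/22$. By Lemma 17, these expectations are averages over instances in $\mathcal F(c,z)$. Both claims follow. ∎

### C.4 Proof of Theorem 7

Let $t$ attain the maximum in the theorem. Put $\phi=\phi_t(\log(1/\delta))$ and $\lambda=\frac12\log(1/\delta)\ge1$. Let $n\ge2$ be the smallest integer with $2N(t)\le\frac\lambda2r_n^{-(z+2)}$.

If $n=2$, then $r_n\ge\phi/4$. Otherwise, minimality gives $r_{n-1}^{z+2}>\log(1/\delta)/(8N(t))$, so $r_n\ge\phi/(2\sqrt8)$. In both cases $r_n\ge\phi/6$.

By Markov's inequality, $|O_t|\le2N(t)$ with probability at least $1/2$. The distribution of the instance does not depend on the realized delays, so we may condition on them and apply Lemma 21. We obtain $R(T)\ge t\phi/48$ with probability at least $e^{-\lambda}/8=\sqrt\delta/8>\delta$. This probability is an average over instances, so the bound holds for at least one of them. ∎

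### C.5 Proof of Corollary 8

For the upper bound, use $R(T)\le T$ and (5) with confidence parameter $\delta/2$. Here $\log(2T/\delta)\le3\log(1/\delta)$.

For the lower bound, let $\tau=q$ with probability $p$, and $\tau=\infty$ otherwise. This is the distribution used by LKL. It has $N(t)=p(t-1-q)_+$. Evaluate the maximum in Theorem 7 at $t=\min\{q+1,T\}$ and at $t=T$. The two values are at least

$$\min\{q+1,T\}\qquad\text{and}\qquad T\min\Big\{1,\Big(\frac{\log(1/\delta)}{pT}\Big)^{\frac1{z+2}}\Big\}.$$

The larger of them is at least half of the claimed expression. ∎

## Appendix D. Details for the Examples

**Remark 5 and the table.** For uniform delays, $N(t)=t(t-1)/(2T)$ and $Q(p)=\lceil pT\rceil-1$. Since

$$\sum_{t\le T}(T/t^2)^{\frac1{z+2}}\le T^{\frac{z+1}{z+2}}(1+\log T),$$

the bound (4) is $\tilde O(T^{\frac{z+1}{z+2}})$. Up to logarithms, the two terms in (1) balance at $p=T^{-1/(2z+4)}$, and those in (5) balance at $p=T^{-1/(z+3)}$.

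In the second row, $N(t)=(t-1)T^{-1/2}$, which gives $T^{5/6}$.

In the third row, put $q=\lceil T^{7/8}\rceil$. The same formula for $N(t)$ holds for $t\le q+1$, so these rounds contribute $\tilde\Theta(q^{2/3}T^{1/6})=\tilde\Theta(T^{3/4})$. Later rounds have $N(t)\ge t-1-q$ and contribute $\tilde O(T^{2/3})$.

The lower bounds follow from Theorem 7, taking $t=T$ in the first two rows and $t=q$ in the third. With high probability, $D$ has order $T^2$, $T^2$ and $T^{15/8}$ in the three rows.

**Identical arrival times.** In the second sequence, $\rho_s=1$ for $s\le n$. Hence $\rho_t=(1+n)^{-1/(d+2)}$ for $t>2n$.

In the first sequence, $\rho_{n+1},\dots,\rho_{2n+1}$ are the first $n+1$ resolutions of the delay-free sequence. By Lemma 16 with $g(\ell)=\ell$, their average is $O(n^{-1/(z+2)})$. Monotonicity and Lemma 10(4) then give $\rho_t\asymp n^{-1/(z+2)}$ for $t>2n$.

In both sequences the first $2n$ rounds contribute at most $2\sqrt T$. Now apply (6).

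**Proof of Corollary 9.** Let the batch lengths be $n_1,\dots,n_J$. The resolution takes a constant value $\varrho_b$ on batch $b$, where

$$\varrho_1=1,\qquad\varrho_{b+1}^{-(d+2)}=\varrho_b^{-(d+2)}+n_b\varrho_b^{z-d}.$$

By (6), it suffices to minimize $\Sigma=\sum_bn_b\varrho_b$, which is at least $1$. Put $\beta_b=(1-\eta^{b-1})/(z+1)$. This sequence is increasing, $\beta_1=0$, and

$$(d+2)\beta_{b+1}=1+(d+1-z)\beta_b.$$

For any batch lengths we have $n_b\le\Sigma/\varrho_b$. Therefore

$$\varrho_{b+1}^{-(d+2)}\le\varrho_b^{-(d+2)}+\Sigma\,\varrho_b^{-(d+1-z)}.$$

By induction, $1/\varrho_b\le2^{b-1}\Sigma^{\beta_b}$. Hence $T=\sum_bn_b\le2^J\Sigma^{1+\beta_J}$.

Conversely, let $Y=T^{1/(1+\beta_J)}$ and take $n_b=\lceil Y^{1+\beta_b}\rceil$, stopping at round $T$. These batches reach round $T$ because $n_J\ge T$. By induction, $\varrho_b\le Y^{-\beta_b}$ on every batch that is used, so $\Sigma\le2JY$.

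For fixed $J$, the minimum of $\Sigma$ is therefore of order $T^{1/(1+\beta_J)}$, and $\frac1{1+\beta_J}=\frac{z+1}{z+2-\eta^{J-1}}$. ∎
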